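\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}

\begin{document}
\title{Optimal Small-Loss Regret Bounds for Online Kernel Selection under Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Small-Loss Regret Bounds for Online Kernel Selection}
\institute{}
\maketitle

\begin{abstract}
This paper determines the optimal small-loss regret of online kernel selection under bandit feedback.
For smooth loss functions, the previous expected bound is
$O(U^{\frac23}K^{-\frac13}\bar L_T^{\frac23})$, where $U$ bounds the norm of the hypotheses and $\bar L_T$ adds up the optimal cumulative losses of all $K$ kernels.
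We propose an algorithm with an $O(U\sqrt{KL^\ast_T}+U^2K)$ expected bound, where $L^\ast_T$ is the cumulative loss of the best kernel alone.
The bound has no logarithmic factor, and the algorithm knows neither $T$ nor $L^\ast_T$.
If $N\le K/\ln K$ hypotheses may be evaluated per round, then $K$ is replaced by $K/N$.
We prove matching lower bounds, which answers a question of Li and Liao on the data-dependent cost of evaluating a single hypothesis.
For Lipschitz losses such as the hinge and absolute losses, the algorithm has an $O((\Vert f\Vert^2+1)\sqrt{KT})$ bound for all hypotheses at once, and we show that the square on the norm is unavoidable.
Finally, we apply the algorithm to online kernel selection with time constraint.
\end{abstract}

\section{Introduction}

The accuracy of an online kernel method depends on its kernel, which has to be chosen while the data arrive.
In online kernel selection, a learner is given kernels $\kappa_1,\ldots,\kappa_K$ with reproducing kernel Hilbert spaces (RKHSs) $\mathcal H_1,\ldots,\mathcal H_K$.
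At round $t$ it makes a prediction $\hat y_t$ for an instance $\x_t$ and then sees the label $y_t$.
Its regret against $f\in\mathcal H_i$ is
\begin{equation}\label{eq:regret}
\Reg_T(f)=\sum_{t=1}^T\ell(\hat y_t,y_t)-L_T(f),\qquad
L_T(f)=\sum_{t=1}^T\ell(f(\x_t),y_t).
\end{equation}
Let $f_i^\ast$ minimize $L_T$ over the ball of radius $U$ in $\mathcal H_i$, and let
$L_T^\ast=\min_iL_T(f_i^\ast)$ and $\bar L_T=\sum_iL_T(f_i^\ast)$.

Existing algorithms differ in the number $N$ of hypotheses that they evaluate per round.
With $N=K$, the regret depends only logarithmically on $K$, but the running time is linear in $K$ \cite{Sahoo2014,Foster2017}.
Worst-case bounds for intermediate values $N\ge2$ appear in \cite{Li2024}.
The cheapest case, $N=1$, is called bandit feedback.
Here Li and Liao \cite{LiLiao2022} showed that the OKS algorithm \cite{Yang2012} has an
$O((\Vert f\Vert^2+1)K^{\frac13}T^{\frac23})$ expected bound, and they gave two improvements.
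Their IOKS algorithm has an $O(U\sqrt{KT}\ln^{\frac23}T)$ bound for Lipschitz losses.
Their OKS++ algorithm has an $O(U^{\frac23}K^{-\frac13}\bar L_T^{\frac23})$ bound for smooth losses.
To our knowledge, the latter is still the best small-loss bound for this problem.
It grows like $T^{\frac23}$ as soon as one candidate kernel fits the data poorly.
Li and Liao left open whether one and several evaluations differ in their data-dependent regret.

More is known when each kernel is replaced by a fixed arm.
Small-loss bounds for $K$-armed bandits go back to \cite{Allenberg2006}, and Zhang \cite{Zhang2026} recently obtained the optimal $O(\sqrt{KL_T^\ast}+K)$ bound.
With $N$ observed arms per round, an $O(\sqrt{(K/N)T\ln K})$ bound is given in \cite{Seldin2014}.
These results do not bound \eqref{eq:regret}, because a kernel that is not evaluated is not trained either.
Corralling methods \cite{Agarwal2017,Foster2020} address this difficulty in the worst case.
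Lee et al. \cite{Lee2020} used corralling to obtain small-loss bounds, with logarithmic factors, for finite groups of experts.

We propose an algorithm, OKS-IX, and prove the following results.
For smooth losses and $N=1$, its expected regret is $O(U\sqrt{KL_T^\ast}+U^2K)$.
Thus the exponent falls from $\frac23$ to $\frac12$, and the poor kernels disappear from the bound.
For $N\le K/\ln K$, the same bound holds with $K/N$ in place of $K$.
We also give a high-probability version.
For the square loss, a lower bound matches the expected bound in $U$, $K$, $N$ and $L_T^\ast$ simultaneously.
Hence $N$ evaluations improve the leading term by a factor of order $\sqrt N$ and no more, which answers the question above.
When predictions can be clipped, OKS-IX needs no radius $U$ and competes with the whole of every RKHS.
Table~\ref{tab:main} lists the main bounds.

\begin{table}[!t]
\centering
\caption{Expected regret bounds, with $U\ge1$ and constants of the loss omitted.
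$\Theta$ means that a matching lower bound is proved in Section~\ref{sec:lower}.
Our result in the last row uses clipping and holds for all $f\in\cup_i\mathcal H_i$.}
\label{tab:main}
\begin{tabular}{l|l|r|r}
\toprule
Loss & $N$ & Previous results & Our results\\
\midrule
Smooth & $1$ & $O(U^{\frac23}K^{-\frac13}\bar L_T^{\frac23})$ \cite{LiLiao2022}
 & $\Theta(U\sqrt{KL_T^\ast}+U^2K)$\\
Smooth & $\le\frac{K}{\ln K}$ & ---
 & $\Theta\big(U\sqrt{\frac KNL_T^\ast}+U^2\frac KN\big)$\\
Lipschitz & $1$ & $O(U\sqrt{KT}\ln^{\frac23}T)$ \cite{LiLiao2022}
 & $\Theta(U\sqrt{KT})$\\
Lipschitz & $1$ & $O((\Vert f\Vert^2+1)K^{\frac13}T^{\frac23})$ \cite{Yang2012,LiLiao2022}
 & $O((\Vert f\Vert^2+1)\sqrt{KT})$\\
\bottomrule
\end{tabular}
\end{table}

We also combine OKS-IX with random features, as is done for OKS++ in \cite{LiLiao2022}.
This gives regret bounds under a time budget that depend only on the loss of the competing hypothesis.

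\section{Problem Setting}

Let $K\ge2$ and $[K]=\{1,\ldots,K\}$, and let $\Delta_K$ be the probability simplex on $[K]$.
Each $\kappa_i$ is a positive semidefinite kernel on $\mathcal X$ with $\kappa_i(\x,\x)\le1$.
We write $\Vert f\Vert$ for the norm of $f$ in its RKHS.
For $U\in(0,\infty]$, let $\mathbb H_i=\{f\in\mathcal H_i:\Vert f\Vert\le U\}$, so that $\vert f(\x)\vert\le U$ on $\mathbb H_i$.
Labels lie in $[-1,1]$, or in $\{-1,1\}$ for classification losses.
The loss $\ell(\cdot,y)$ is convex on $\mathbb R$, and $\ell'(a,y)$ denotes a fixed subgradient at $a$.

\subsection{Online Kernel Selection under Bandit Feedback}\label{sec:protocol}

Round $t$ proceeds as follows.
\begin{enumerate}
\item The adversary fixes $(\x_t,y_t)$.
\item The learner selects $O_t\subseteq[K]$ with $\vert O_t\vert\le N$ and receives $\kappa_i(\x_t,\cdot)$ for $i\in O_t$.
\item The learner outputs $\hat y_t\in\mathbb R$ and receives $y_t$.
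\end{enumerate}
So the learner can evaluate and update hypotheses only in the selected spaces.
OKS, OKS++ and IOKS follow this protocol with $N=1$.
An \emph{oblivious} adversary fixes all examples in advance.
An \emph{adaptive} adversary may use the learner's choices in earlier rounds.
In both cases the competitor $f$ is fixed, that is, it does not depend on the learner's randomness.
For an oblivious adversary, every $f_i^\ast$ is such a competitor.

\subsection{Regret Bound of OKS++}

We recall the result to be improved and locate the source of its exponent.

\begin{theorem}[\cite{LiLiao2022}, Theorem 2]\label{thm:old}
Let $\vert\ell'\vert^\nu\le C_0\ell$ with $\nu\in\{1,2\}$.
If $\nu=1$, let $\vert\ell'\vert\le G$ and $C=GC_0$. If $\nu=2$, let $C=C_0$.
For all $i\in[K]$, OKS++ satisfies
\[
\E[\Reg_T(f_i^\ast)]=O\Big(U^{\frac23}C^{\frac13}K^{-\frac13}\bar L_T^{\frac23}
+U^{\frac23}C^{\frac13}K^{\frac16}\bar L_T^{\frac16}L_T^{\frac12}(f_i^\ast)\Big).
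\]
\end{theorem}

This statement omits lower-order terms, among them a term of order $CU^2K$.

OKS++ selects a uniformly random kernel with some probability $\delta$.
Roughly, this costs $\delta\bar L_T/K$.
In return, all importance weights are at most $K/\delta$, and the regret inside $\mathbb H_i$ is about $U\sqrt{CKL_T(f_i^\ast)/\delta}$.
Balancing the two costs produces the exponent $\frac23$.
A bound in terms of $L_T^\ast$ alone forces the learner to stop paying for poor kernels, and then the importance weights are unbounded.
This leads to the question:
\begin{itemize}
\item can the variance of the gradient estimators be controlled without any lower bound on the sampling probabilities?
\end{itemize}

\section{Optimal Regret Bounds for Smooth Loss Functions}

In this section we present OKS-IX and our main theorem.
We begin with the conditions on the loss.

\begin{assumption}[Prediction range]\label{ass:range}
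There is a finite $Y\in(0,U]$ such that either $Y=U$, or $\ell'(-Y,y)\le0\le\ell'(Y,y)$ for all labels $y$.
\end{assumption}

\begin{assumption}[Smoothness condition]\label{ass:smooth}
There are $C,\ell_{\max}>0$ such that $0\le\ell(a,y)\le\ell_{\max}$ and $\ell'(a,y)^2\le C\ell(a,y)$ for all $\vert a\vert\le Y$ and all labels $y$.
\end{assumption}

The choice $Y=U$ covers both cases of Theorem~\ref{thm:old}, with the same $C$.
For example, the logistic loss has $C=1$ and $\ell_{\max}\le U+\ln2$.
The square loss and the squared hinge loss also allow $Y=1$ and $C=\ell_{\max}=4$ for every $U\in[1,\infty]$.

Let $[a]$ be the projection of $a$ onto $[-Y,Y]$.
If $\vert a\vert\le U$, Assumption~\ref{ass:range} gives $\ell'([a],y)(a-[a])\ge0$.
By convexity, for every $u\in\mathbb R$,
\begin{equation}\label{eq:clip}
\ell([a],y)-\ell(u,y)\le\ell'([a],y)(a-u).
\end{equation}
Taking $u=a$ shows that clipping never increases the loss.
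In particular, all losses of hypotheses in $\mathbb H_i$ are nonnegative.

\subsection{Algorithm}

We assume $N\le K/2$. For larger $N$, using only $\lfloor K/2\rfloor$ evaluations changes $K/N$ by a factor of at most $3$.
The algorithm has a scale parameter $A$, and we set
\begin{equation}\label{eq:param}
k=\frac KN,\qquad A\ge\ell_{\max}\max\Big\{1,\frac{\ln K}{k}\Big\},\qquad
\chi=\frac{\ell_{\max}}{Ak}\,\mathbb I_{N>1}.
\end{equation}
One nondecreasing sequence $Z_t$, with $Z_1=k$, determines all learning rates.

At the outer level, the algorithm keeps cumulative loss estimates $\tilde C_{t-1}\in\mathbb R^K$.
Let $\gamma_t=1/(NZ_t)$ and $\varphi(q)=-2\sqrt{q/K}+\chi q(\ln q-2)$.
The sampling distribution is
\begin{equation}\label{eq:outer}
\p_t=\mathop{\arg\min}_{\p\in\Delta_K}\big\{\langle\p,\tilde C_{t-1}\rangle+\psi_t(\p)\big\},
\qquad \psi_t(\p)=Z_t\sum_{i=1}^K\varphi(p_i+\gamma_t).
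\end{equation}
The shift $\gamma_t$ gives the regularizer a finite slope at the boundary.
A kernel with a large estimated loss therefore receives probability exactly zero.

Let $P_{t,i}=\sum_{j\le i}p_{t,j}$. We draw $u_t$ uniformly from $[0,1)$ and set
\begin{equation}\label{eq:sample}
r_{t,i}=\frac{\lfloor NP_{t,i}+u_t\rfloor-\lfloor NP_{t,i-1}+u_t\rfloor}{N},\qquad
m_{t,i}=\frac{\lceil Np_{t,i}\rceil}{N}.
\end{equation}
Then $\sum_ir_{t,i}=1$, $0\le r_{t,i}\le m_{t,i}$ and $\E_t[r_{t,i}]=p_{t,i}$, where $\E_t$ averages over $u_t$ only.
The set $O_t=\{i:r_{t,i}>0\}$ has at most $N$ elements.

At the inner level, the algorithm keeps a weighted sum of gradients $h_{t-1,i}\in\mathcal H_i$ and uses
\begin{equation}\label{eq:inner}
f_{t,i}=\mathop{\arg\min}_{f\in\mathbb H_i}\big\{\langle h_{t-1,i},f\rangle+CZ_t\Vert f\Vert^2\big\}.
\end{equation}
This is the projection of $-h_{t-1,i}/(2CZ_t)$ onto $\mathbb H_i$.

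The main idea is to give the two levels different importance weights:
\begin{equation}\label{eq:weights}
w_{t,i}=\frac{r_{t,i}}{p_{t,i}+m_{t,i}/(2Z_t)},\qquad
w'_{t,i}=\frac{r_{t,i}}{p_{t,i}+m_{t,i}/Z_t}.
\end{equation}
Both are zero for $i\notin O_t$.
Gradients are weighted by $w_{t,i}$ and losses by the smaller $w'_{t,i}$.
The difference is at least $w_{t,i}^2/(4Z_t)$, which is exactly the coefficient of the variance term at the inner level.
The variance thus cancels in each round, however small $p_{t,i}$ is.
Algorithm~\ref{alg:main} gives the pseudo-code.

\begin{algorithm}[!t]
\caption{OKS-IX}\label{alg:main}
\begin{algorithmic}[1]
\Require $\{\kappa_i\}_{i=1}^K$, $N$, $U$, $Y$, $C$, $\ell_{\max}$, $A$
\State Initialize $Z_1=k$, and $\tilde C_{0,i}=0$, $h_{0,i}=0$ for $i\in[K]$
\For{$t=1,2,\ldots$}
\State Compute $\p_t$ by \eqref{eq:outer} and draw $\{r_{t,i}\}$ and $O_t$ by \eqref{eq:sample}
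\State For $i\in O_t$, compute $\hat y_{t,i}=[f_{t,i}(\x_t)]$ by \eqref{eq:inner}
\State Output $\hat y_t=\sum_{i\in O_t}r_{t,i}\hat y_{t,i}$ and receive $y_t$
\For{$i\in O_t$}
\State $c_{t,i}=\ell(\hat y_{t,i},y_t)/A$,\quad $\tilde c_{t,i}=w'_{t,i}c_{t,i}$
\State $h_{t,i}=h_{t-1,i}+w_{t,i}\,\ell'(\hat y_{t,i},y_t)\,\kappa_i(\x_t,\cdot)$
\EndFor
\State For $i\notin O_t$, set $c_{t,i}=\tilde c_{t,i}=0$ and $h_{t,i}=h_{t-1,i}$
\State $\tilde C_t=\tilde C_{t-1}+\tilde c_t$,\quad $\bar c_t=\sum_ir_{t,i}c_{t,i}$
\State $v_t=k\bar c_t+\frac1N\sum_i\tilde c_{t,i}$,\quad $Z_{t+1}=\sqrt{Z_t^2+v_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

For $N=1$, the algorithm draws one index from
\[
p_{t,i}=\max\Big\{0,\ \frac{Z_t^2}{K(\tilde C_{t-1,i}-\mu_t)^2}-\frac1{Z_t}\Big\},
\]
where the normalizer $\mu_t<\min_i\tilde C_{t-1,i}$ is found by binary search, as in IOKS.
For $N>1$, each coordinate needs one more scalar search.
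We treat these searches as exact.
Round $t$ uses at most $Nt$ kernel evaluations, which also suffice to update the norms $\Vert h_{t,i}\Vert$.

\begin{remark}
The components have the following origins.
Enlarging the denominator of an importance weight is implicit exploration (IX) \cite{Kocak2014,Neu2015}.
Freezing poor arms to keep the loss estimates close is due to \cite{Allenberg2006}, and is combined with IX in \cite{Lykouris2018}.
Zhang \cite{Zhang2026} combines IX and truncated probabilities with the Tsallis entropy of \cite{Audibert2009}.
The mixed Tsallis--Shannon regularizer is used in \cite{Zimmert2020}.
Rule \eqref{eq:sample} is systematic sampling \cite{Madow1949}, and \eqref{eq:inner} is dual averaging \cite{Nesterov2009}.
Tuning by the sum of all loss estimates follows OKS++.
Offsetting the regret of a base learner by a negative bias appears in \cite{Foster2020,Luo2022}.
Our addition is the pair of weights \eqref{eq:weights}, with an analysis that bounds the resulting bias by the loss of one competitor on every realization.
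\end{remark}

\subsection{Regret Bound}

\begin{theorem}\label{thm:main}
Let $\ell$ satisfy Assumptions~\ref{ass:range} and \ref{ass:smooth}, and let $A$ satisfy \eqref{eq:param}.
Fix $T\ge1$, $i\in[K]$ and $f\in\mathbb H_i$, and let $\rho=12+C\Vert f\Vert^2/A$.

(i) Against any adaptive adversary, OKS-IX satisfies
\[
\E[\Reg_T(f)]\le2\rho\sqrt{Ak\,\E[L_T(f)]}+4\rho^2Ak .
\]
In particular, let $U<\infty$ and $A=\Gamma/k$, where
$\Gamma=\max\{CU^2k,\ \ell_{\max}k,\ \ell_{\max}\ln K\}$. Then
\begin{equation}\label{eq:main}
\E[\Reg_T(f)]\le26\sqrt{\Gamma\,\E[L_T(f)]}+676\,\Gamma .
\end{equation}

(ii) Let the adversary be oblivious, $B=\max_{t\le T}\ell(f(\x_t),y_t)$, $\delta\in(0,1)$ and $\rho_\delta=\rho+\frac BA\ln\frac1\delta$.
With probability at least $1-\delta$,
\[
\Reg_T(f)\le2\rho_\delta\sqrt{Ak\,L_T(f)}+4\rho_\delta^2Ak .
\]
\end{theorem}

To compare with Theorem~\ref{thm:old}, let $N=1$ and let the adversary be oblivious.
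For $U\ge1$, the logistic, square and squared hinge losses all have $\ell_{\max}\le2CU^2$.
Applying \eqref{eq:main} to the best hypothesis gives
\[
\forall i\in[K],\qquad\E[\Reg_T(f_i^\ast)]=O\big(U\sqrt{CKL_T^\ast}+CU^2K\big).
\]
We have $\sqrt{\Gamma L_T^\ast}\le\Gamma+\Gamma^{\frac13}(L_T^\ast)^{\frac23}$ and $L_T^\ast\le\bar L_T/K$.
So our bound is never of larger order than Theorem~\ref{thm:old}, once its omitted term $CU^2K$ is restored.
For a fixed $U$, if every kernel has loss $\Theta(T)$, then $K^{\frac13}T^{\frac23}$ improves to $\sqrt{KT}$.
If one kernel has bounded loss and the others have loss $\Theta(T)$, then $K^{\frac13}T^{\frac23}$ improves to $O(K)$, uniformly in $T$.

For the square and squared hinge losses, we may also take $N=1$, $U=\infty$ and $A=4$.
Then every $f\in\cup_i\mathcal H_i$ satisfies
\begin{equation}\label{eq:free}
\E[\Reg_T(f)]\le4(12+\Vert f\Vert^2)\sqrt{K\,\E[L_T(f)]}+16(12+\Vert f\Vert^2)^2K .
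\end{equation}

\section{Regret Bounds for Lipschitz Loss Functions}

Adding a function of the label to the loss does not change the regret.
This lets us treat Lipschitz losses with the same algorithm.

\begin{assumption}[Lipschitz condition]\label{ass:lip}
There is $G>0$ such that $\vert\ell'(a,y)\vert\le G$ for all $\vert a\vert\le Y$ and all labels $y$.
\end{assumption}

\begin{theorem}\label{thm:lip}
Let $\ell$ satisfy Assumptions~\ref{ass:range} and \ref{ass:lip}, and let $\bar k=\max\{k,\ln K\}$.
Run OKS-IX on the loss $\ell(a,y)-\ell(0,y)+2GY$, with $C=G/Y$, $\ell_{\max}=3GY$ and $A=3GY\bar k/k$.
Against any adaptive adversary,
\[
\forall i\in[K],\ f\in\mathbb H_i,\qquad
\E[\Reg_T(f)]\le\Big(132\,Y+\frac{4\Vert f\Vert^2}{Y}\Big)G\sqrt{\bar kT}.
\]
\end{theorem}

For $N=1$ and $Y=U$, the bound is $136\,UG\sqrt{KT}$.
It has neither the factor $\ln^{\frac23}T$ nor the additive term in $K^{\frac{11}4}$ of IOKS.
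Foster et al. \cite{Foster2020} already showed how to remove such logarithms from corralling, so we do not claim this special case as a main contribution.
For the hinge and absolute losses we may take $Y=G=1$ and $U=\infty$.
The bound becomes $(132+4\Vert f\Vert^2)\sqrt{KT}$ on the whole RKHS.
This is the order stated for OKS in \cite{Yang2012}, where it was proved only for a loss that excludes the cost of exploration (see Remark~1 of \cite{LiLiao2022}).
Theorem~\ref{thm:lip} attains it for the loss actually suffered.

\section{Lower Bounds}\label{sec:lower}

The results of this section hold for every randomized learner that follows the protocol of Section~\ref{sec:protocol}, even if it knows all parameters.
An instance is $\x=(\x^1,\ldots,\x^K)$, with each block in the unit ball of $\mathbb R^{4T}$.
The kernels are $\kappa_j(\x,\mathbf v)=\langle\x^j,\mathbf v^j\rangle$.

\begin{theorem}\label{thm:lower}
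Let $L\ge0$.

(i) Let $\ell$ be the square loss or the absolute loss.
Let $U\ge1$, $N\in[K]$ and $T\ge\max\{L,U^2K/N\}$.
For every learner, there are an adaptive adversary and $f\in\cup_j\mathbb H_j$ such that $L_T(f)\le L$ always holds and
\[
\E[\Reg_T(f)]\ge\frac1{16}\Big(U\sqrt{\frac{KL}{N}}+\frac{U^2K}{N}\Big).
\]

(ii) Let $C,U>0$ and $\ell(a,y)=\frac C4(a-Uy)^2$.
Let $N=1$ and $T\ge\max\{K,\frac{4L}{CU^2}\}$.
For every learner, there are an oblivious adversary and $f\in\cup_j\mathbb H_j$ such that $L_T(f)\le L$ and
\[
\E[\Reg_T(f)]\ge\frac1{240}\big(U\sqrt{CKL}+CU^2K\big).
\]
\end{theorem}

For the square loss, \eqref{eq:main} holds with $\Gamma=4\max\{U^2K/N,\ln K\}$.
Suppose that $N\le U^2K/\ln K$ and that $T$ is as in part (i).
Then the minimax expected regret against competitors with loss at most $L$ is
\[
\Theta\Big(U\sqrt{KL/N}+U^2K/N\Big).
\]
In particular, one evaluation and any constant number of evaluations have the same small-loss regret up to a constant factor.
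Taking $L=T$ and the absolute loss shows that Theorem~\ref{thm:lip} with $Y=U$ is optimal for $N\le K/\ln K$.
The loss in part (ii) satisfies Assumption~\ref{ass:smooth} with $Y=U$ and $\ell_{\max}=CU^2$.
So for $N=1$, bound \eqref{eq:main} cannot be improved over this class of losses even for oblivious adversaries.

Our bounds for $U=\infty$ grow faster in $\Vert f\Vert$ than our bounds for a known radius.
The next theorem shows that this is necessary.

\begin{theorem}\label{thm:pareto}
Let $\ell$ be the square loss or the absolute loss, $N=1$ and $0<R\le T$.
Suppose that a learner guarantees $\E[\Reg_T(f)]\le R$ for all adaptive adversaries and all $f$ with $\Vert f\Vert\le1$.
Then there are an adaptive adversary and $f\in\cup_j\mathcal H_j$ with
\[
\Vert f\Vert^2=\Big\lceil\frac{4R}{K-1}\Big\rceil,\qquad L_T(f)=0,\qquad\E[\Reg_T(f)]\ge\frac T4 .
\]
\end{theorem}

Let $R=a\sqrt{KT}$ with $a\ge1$ and $T\ge a^2K$.
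Then $\Vert f\Vert^2\le9a\sqrt{T/K}$, so the regret is at least
\[
\max\Big\{\frac{\Vert f\Vert^2\sqrt{KT}}{36a},\ \frac{\Vert f\Vert^4K}{324a^2}\Big\}.
\]
Hence the power $\Vert f\Vert^2$ in Theorem~\ref{thm:lip} and the power $\Vert f\Vert^4$ in \eqref{eq:free} cannot be lowered.
With $N=K$, by contrast, a nearly linear dependence on $\Vert f\Vert$ is possible for Lipschitz losses \cite{Foster2017}.
A trade-off of the same kind is known for model selection in contextual bandits \cite{Marinov2021}.

\section{Application to Online Kernel Selection with Time Constraint}

We now limit each round to a time budget $\mathcal R$.
Following \cite{LiLiao2022}, we use random features \cite{Rahimi2007} and assume that the budget allows $D=\Theta(\mathcal R)$ features of one kernel to be processed.
Suppose that
$\kappa_i(\x,\mathbf v)=\int\phi_i(\x,\omega)\phi_i(\mathbf v,\omega)\,\mathrm d\mu_i(\omega)$
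for a probability measure $\mu_i$, with $\vert\phi_i\vert\le1$.
Other bounds on $\phi_i$ can be absorbed into $U$.
As in \cite{LiLiao2022}, the competitors are
\[
\mathbb H_i^{\mathrm{RF}}=\Big\{f=\int\alpha(\omega)\phi_i(\cdot,\omega)\,\mathrm d\mu_i(\omega)\ :\ \vert\alpha\vert\le U\Big\}.
\]
RF-OKS-IX draws $\omega_{i,1},\ldots,\omega_{i,D}\sim\mu_i$ independently.
It then runs OKS-IX with $N=1$ and $A=\max\{CU^2,\ell_{\max}\}$ on the kernels
$\hat\kappa_i(\x,\mathbf v)=\frac1D\sum_j\phi_i(\x,\omega_{i,j})\phi_i(\mathbf v,\omega_{i,j})$.

\begin{theorem}\label{thm:rf}
Let $\ell$ satisfy Assumption~\ref{ass:smooth} with $Y=U$, and let the adversary be oblivious.
For all $i\in[K]$ and $f\in\mathbb H_i^{\mathrm{RF}}$, RF-OKS-IX satisfies
\[
\E[\Reg_T(f)]\le26\sqrt{AKL_T(f)}+845AK+2\mathcal E ,
\]
where the expectation includes the features, and $\mathcal E$ is any of the following:
\begin{enumerate}
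\item[(a)] $U\sqrt{CTL_T(f)/D}+CU^2T/(4D)$;
\item[(b)] $4C_0UL_T(f)/\sqrt D$, provided that $\vert\ell'\vert\le C_0\ell$ on $[-U,U]$ and $D\ge C_0^2U^2$;
\item[(c)] $HU^2T/(2D)$, provided that $\ell'(\cdot,y)$ is $H$-Lipschitz on $[-U,U]$.
\end{enumerate}
\end{theorem}

Terms (a) and (b) are the in-expectation forms of the approximation terms in Theorem~4 of \cite{LiLiao2022}.
The improvement is in the cost of selection, which no longer involves $\bar L_T$.
Term (c) is the usual variance bound for an unbiased approximation.
It shows that, for the square and logistic losses and a fixed $U$, a budget of order $\sqrt{T/K}$ features suffices for $O(\sqrt{KT})$ regret.

\section{Conclusion}

We have determined the small-loss regret of online kernel selection up to constant factors, for bandit feedback and for up to $K/\ln K$ evaluations per round.
The optimal bound depends only on the best kernel.
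It is attained by giving the two levels of the algorithm different importance weights.

Our study is theoretical, and the constants are not optimized.
The lower bounds use specially constructed kernels, so particular families such as Gaussian kernels may admit smaller regret.
For the square loss with labels in $[-1,1]$, two questions remain: the exact dependence on $U$ against oblivious adversaries, and the exact rate for $N>U^2K/\ln K$.

\appendix

\section{Proof of Theorem \ref{thm:main}}

Fix $i$ and $f\in\mathbb H_i$, and define
\[
S_T=\sum_{t=1}^T\bar c_t,\qquad
W_T=\frac1A\sum_{t=1}^Tw_{t,i}\,\ell(f(\x_t),y_t),\qquad
M_T=\min_j\tilde C_{T,j},\qquad\theta=\frac{C\Vert f\Vert^2}{A}.
\]
By convexity, $\sum_t\ell(\hat y_t,y_t)\le AS_T$. We split
\[
S_T-W_T=\underbrace{S_T-\tilde C_{T,i}}_{\Xi_1}+\underbrace{\tilde C_{T,i}-W_T}_{\Xi_2}.
\]
The next three lemmas hold for every $T$ and every realization.
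We write $q_{t,j}=p_{t,j}+\gamma_t$ and use the following consequences of \eqref{eq:param}:
\[
Z_t\ge k\ge2,\qquad K\gamma_t\le1,\qquad c_{t,j}\le\frac{\ell_{\max}}A\le1,\qquad
\chi\le\frac12,\qquad\chi\ln K\le1 .
\]
The derivatives of $\varphi$ are
\[
\varphi'(q)=-\frac1{\sqrt{Kq}}+\chi(\ln q-1),\qquad
\varphi''(q)=\frac1{2q\sqrt{Kq}}+\frac\chi q .
\]
So on $(0,2]$, both $\varphi$ and $\varphi'$ are negative, and $\varphi''$ is positive and decreasing.
If $j\in O_t$, then $m_{t,j}\ge r_{t,j}\ge1/N$, and hence $m_{t,j}/Z_t\ge\gamma_t$.
Therefore, for all $j$,
\begin{equation}\label{eq:size}
\tilde c_{t,j}\le Z_t,\qquad
\tilde c_{t,j}\le\frac{\ell_{\max}}{A}\cdot\frac{r_{t,j}}{q_{t,j}}\le NZ_tr_{t,j}.
\end{equation}

\subsection{Analyzing $\Xi_1$}

\begin{lemma}\label{lem:outer}
$S_T\le M_T+12Z_{T+1}$. In particular, $\Xi_1\le12Z_{T+1}$.
\end{lemma}

\begin{proof}
\emph{Growth of $Z_t$.}
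By \eqref{eq:size}, $v_t\le k+Z_t\le Z_t^2$, so $Z_{t+1}\le\sqrt2Z_t$. Thus
\begin{equation}\label{eq:sumv}
\sum_{t=1}^T\frac{v_t}{Z_t}=\sum_{t=1}^T(Z_{t+1}-Z_t)\Big(1+\frac{Z_{t+1}}{Z_t}\Big)\le\frac52Z_{T+1}.
\end{equation}

\emph{Bias.}
We have $r_{t,j}c_{t,j}=(p_{t,j}+m_{t,j}/Z_t)\tilde c_{t,j}$ and $m_{t,j}\le p_{t,j}+1/N$.
Summing over $j$ gives $\langle\p_t,\tilde c_t\rangle\le\bar c_t$ and
\begin{equation}\label{eq:bias}
\bar c_t-\langle\p_t,\tilde c_t\rangle
\le\frac1{Z_t}\Big(\langle\p_t,\tilde c_t\rangle+\frac1N\sum_j\tilde c_{t,j}\Big)\le\frac{v_t}{Z_t}.
\end{equation}

\emph{Stability.}
We first show that
\begin{equation}\label{eq:curv}
N\tilde c_{t,j}\le\frac{1+\chi Kq_{t,j}}{q_{t,j}}\le(1+Kq_{t,j})\varphi''(q_{t,j}).
\end{equation}
By \eqref{eq:size}, $Nq_{t,j}\tilde c_{t,j}\le\frac{\ell_{\max}}A\lceil Np_{t,j}\rceil$.
For $N=1$ this is at most $1$.
For $N>1$ it is at most $1+\frac{\ell_{\max}}ANp_{t,j}=1+\chi Kp_{t,j}$.
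This proves the first inequality. The second follows from $1+Kq\ge2\sqrt{Kq}$.

Let $\Phi_t(\mathbf z)=\min_{\p\in\Delta_K}\{\langle\p,\mathbf z\rangle+\psi_t(\p)\}$, and let $\mathcal D_\varphi$ be the Bregman divergence of $\varphi$.
Take any $\p\in\Delta_K$ and put $q_j=p_j+\gamma_t$.
The first-order optimality of $\p_t$ gives
\begin{align*}
\langle\p,\tilde C_t\rangle+\psi_t(\p)\ge{}&\Phi_t(\tilde C_{t-1})+\langle\p_t,\tilde c_t\rangle\\
&-\sum_j\big[(q_{t,j}-q_j)\tilde c_{t,j}-Z_t\mathcal D_\varphi(q_j,q_{t,j})\big].
\end{align*}
If $q_j\ge q_{t,j}$, the $j$-th bracket is nonpositive.
Otherwise $\mathcal D_\varphi(q_j,q_{t,j})\ge\frac12\varphi''(q_{t,j})(q_{t,j}-q_j)^2$, because $\varphi''$ is decreasing.
In both cases, by \eqref{eq:curv} and $K\gamma_t\le1$, the bracket is at most
\[
\frac{\tilde c_{t,j}^2}{2Z_t\varphi''(q_{t,j})}\le\frac{(2+Kp_{t,j})\tilde c_{t,j}}{2NZ_t}.
\]
The sum of these terms over $j$ is at most $v_t/Z_t$. Minimizing over $\p$ yields
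\begin{equation}\label{eq:stab}
\Phi_t(\tilde C_t)\ge\Phi_t(\tilde C_{t-1})+\langle\p_t,\tilde c_t\rangle-\frac{v_t}{Z_t}.
\end{equation}

\emph{Change of regularizer.}
For $\p\in\Delta_K$, Jensen's inequality and the monotonicity of $\varphi$ give
\[
\sum_j\varphi(p_j+\gamma_t)\ge K\varphi\Big(\frac1K+\gamma_t\Big)\ge K\varphi\Big(\frac2K\Big)
\ge-2\sqrt2-2\chi(\ln K+2)\ge-7 .
\]
Since $\gamma_{t+1}\le\gamma_t$, it follows that
\[
\psi_{t+1}(\p)\ge Z_{t+1}\sum_j\varphi(p_j+\gamma_t)\ge\psi_t(\p)-7(Z_{t+1}-Z_t).
\]
Hence $\Phi_1(\mathbf 0)\ge-7Z_1$ and $\Phi_{t+1}(\tilde C_t)\ge\Phi_t(\tilde C_t)-7(Z_{t+1}-Z_t)$.
Also $\Phi_T(\tilde C_T)\le M_T$, because $\psi_T\le0$.
Summing \eqref{eq:stab} over $t$ gives
\[
\sum_{t=1}^T\langle\p_t,\tilde c_t\rangle\le M_T+7Z_T+\sum_{t=1}^T\frac{v_t}{Z_t}.
\]
Adding \eqref{eq:bias} and using \eqref{eq:sumv} proves the lemma. \qed
\end{proof}

The next lemma bounds $Z_{T+1}$ by the smallest loss estimate.
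This is the step that removes the poor kernels from the regret bound.

\begin{lemma}\label{lem:balance}
$Z_{T+1}^2\le4kM_T+34kZ_{T+1}$.
\end{lemma}

\begin{proof}
Write $Z=Z_{T+1}$. Let $t\le T$ and $p_{t,j}>0$.
Mass can be moved from $j$ to any other index $l$, so the optimality of $\p_t$ implies
\[
\tilde C_{t-1,j}+Z_t\varphi'(q_{t,j})\le\tilde C_{t-1,l}+Z_t\varphi'(q_{t,l})\le\tilde C_{T,l}.
\]
This also holds for $l=j$.
Since $\varphi'$ is increasing, $\tilde C_{t-1,j}\le M_T-Z_t\varphi'(\gamma_t)$.
Let $x=Z_t/k\ge1$, so that $\gamma_t=1/(Kx)$. Using $1+\ln x\le2\sqrt x$,
\[
-\varphi'(\gamma_t)=\sqrt x+\chi\ln K+\chi(1+\ln x)\le2\sqrt x+1 .
\]
Apply this at the last round $t\le T$ with $j\in O_t$, and add $\tilde c_{t,j}\le Z$. We obtain
\[
\tilde C_{T,j}\le M_T+2Z+2Z\sqrt{Z/k}.
\]
The same bound is trivial if $j$ is never selected.
By the definition of $Z$ and Lemma~\ref{lem:outer},
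\begin{align*}
Z^2&=k^2+kS_T+\frac1N\sum_j\tilde C_{T,j}\\
&\le kZ+k(M_T+12Z)+k(M_T+2Z)+2Z\sqrt{kZ}.
\end{align*}
Finally, $2\sqrt{kZ}\le Z/2+2k$, so $Z^2/2\le2kM_T+17kZ$. \qed
\end{proof}

\subsection{Analyzing $\Xi_2$}

\begin{lemma}\label{lem:inner}
$\Xi_2\le\theta Z_{T+1}$.
\end{lemma}

\begin{proof}
We drop the index $i$. Let $\tilde\nabla_t=h_t-h_{t-1}$ and
$F_t(h)=\min_{g\in\mathbb H}\{\langle h,g\rangle+CZ_t\Vert g\Vert^2\}$.
By the optimality of $f_t$ in \eqref{eq:inner}, every $g\in\mathbb H$ satisfies
\begin{align*}
\langle h_t,g\rangle+CZ_t\Vert g\Vert^2
&\ge F_t(h_{t-1})+CZ_t\Vert g-f_t\Vert^2+\langle\tilde\nabla_t,g\rangle\\
&\ge F_t(h_{t-1})+\langle\tilde\nabla_t,f_t\rangle-\frac{\Vert\tilde\nabla_t\Vert^2}{4CZ_t}.
\end{align*}
We minimize over $g$ and sum over $t$.
Since $F_1(0)=0$, $F_{t+1}\ge F_t$ and $F_T(h_T)\le\langle h_T,f\rangle+CZ_T\Vert f\Vert^2$, we get
\[
\sum_{t=1}^T\langle\tilde\nabla_t,f_t-f\rangle\le CZ_T\Vert f\Vert^2+\sum_{t=1}^T\frac{\Vert\tilde\nabla_t\Vert^2}{4CZ_t}.
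\]
By \eqref{eq:clip}, $\langle\tilde\nabla_t,f_t-f\rangle\ge w_t\big(Ac_t-\ell(f(\x_t),y_t)\big)$.
By Assumption~\ref{ass:smooth}, $\Vert\tilde\nabla_t\Vert^2\le w_t^2CAc_t$.
Dividing by $A$ gives
\[
\sum_{t=1}^T\Big(w_t-\frac{w_t^2}{4Z_t}\Big)c_t\le W_T+\theta Z_T .
\]
In a round with $r_t>0$, put $s=m_t/(2Z_t)$. Since $m_t\ge r_t$,
\[
w_t-w'_t=\frac{r_ts}{(p_t+s)(p_t+2s)}\ge\frac{r_tm_t}{4Z_t(p_t+s)^2}\ge\frac{w_t^2}{4Z_t}.
\]
Therefore $\tilde C_{T,i}=\sum_tw'_tc_t\le W_T+\theta Z_T$. \qed
\end{proof}

\subsection{Combining $\Xi_1$ with $\Xi_2$}

Recall that $\rho=12+\theta$. Lemma~\ref{lem:inner} gives $M_T\le W_T+\theta Z_{T+1}$.
With Lemmas~\ref{lem:outer} and \ref{lem:balance}, we obtain
\begin{equation}\label{eq:path}
S_T\le W_T+\rho Z_{T+1},\qquad Z_{T+1}^2\le4kW_T+4\rho kZ_{T+1}.
\end{equation}
For $a,b\ge0$, the inequality $z^2\le a+bz$ implies $z\le\sqrt a+b$.
Thus $Z_{T+1}\le2\sqrt{kW_T}+4\rho k$, and
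\[
S_T\le W_T+2\rho\sqrt{kW_T}+4\rho^2k .
\]
The loss $\ell(f(\x_t),y_t)$ is nonnegative and is fixed before $u_t$ is drawn.
Since $\E_t[w_{t,i}]\le1$, we have $\E[W_T]\le\E[L_T(f)]/A$.
Taking expectations, applying Jensen's inequality and multiplying by $A$ proves the first bound of part (i).
The choice $A=\Gamma/k$ satisfies \eqref{eq:param} and gives $\rho\le13$, which proves \eqref{eq:main}.

\subsection{The High-Probability Bound}

We combine the exponential-moment argument of \cite{Neu2015} with a stopping argument.
Let $a_t=\ell(f(\x_t),y_t)/B\in[0,1]$, with $a_t=0$ if $B=0$.
Define the deterministic numbers
\[
\Lambda=L_T(f)/A,\qquad Z^\ast=2\sqrt{k\Lambda}+4\rho_\delta k .
\]
Suppose that $Z_t\le Z^\ast$ and $p_{t,i}>0$, and let $z=r_{t,i}a_t/(p_{t,i}Z^\ast)$.
Since $m_{t,i}/Z_t\ge r_{t,i}a_t/Z^\ast$,
\[
\frac{w_{t,i}a_t}{Z^\ast}\le\frac{z}{1+z/2}\le\ln(1+z).
\]
Hence $\E_t[\exp(w_{t,i}a_t/Z^\ast)]\le1+a_t/Z^\ast\le\exp(a_t/Z^\ast)$.
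This is also true if $p_{t,i}=0$, since then $w_{t,i}=0$.
As $Z_t$ is known before round $t$,
\[
\E\Big[\exp\Big(\frac1{Z^\ast}\sum_{t=1}^T\mathbb I_{Z_t\le Z^\ast}(w_{t,i}-1)a_t\Big)\Big]\le1 .
\]
Let $\tau=\max\{t\le T:Z_t\le Z^\ast\}$, which exists because $Z_1\le Z^\ast$.
By Markov's inequality, with probability at least $1-\delta$,
\[
W_\tau\le\Lambda+(\rho_\delta-\rho)Z^\ast .
\]
Consider this event, and suppose that $Z_{\tau+1}>Z^\ast$.
Then \eqref{eq:path} at horizon $\tau$ gives $Z_{\tau+1}^2\le4k\Lambda+4\rho_\delta kZ_{\tau+1}$.
This implies $Z_{\tau+1}\le Z^\ast$, a contradiction.
So $Z_{\tau+1}\le Z^\ast$, and the maximality of $\tau$ forces $\tau=T$.
Now \eqref{eq:path} gives $S_T\le\Lambda+\rho_\delta Z^\ast$.
Multiplying by $A$ proves part (ii). \qed

\section{Proof of Theorem \ref{thm:lip}}

Let $\bar\ell(a,y)=\ell(a,y)-\ell(0,y)+2GY$.
On $[-Y,Y]$ we have $GY\le\bar\ell\le3GY$ and $(\bar\ell')^2\le G^2\le(G/Y)\bar\ell$.
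So Theorem~\ref{thm:main} applies to $\bar\ell$, with $Ak=3GY\bar k$ and $\rho\le12+\Vert f\Vert^2/(3Y^2)$.

Under $\bar\ell$, the learner's total loss is at most $3GYT$.
By \eqref{eq:clip}, the total loss of $f$ is at least $GYT$. Thus $\Reg_T(f)\le2GYT$.
If the expected total loss of $f$ exceeds $3GYT$, then the expected regret is negative.
Otherwise Theorem~\ref{thm:main} gives
\begin{align*}
\E[\Reg_T(f)]&\le6\rho GY\sqrt{\bar kT}+\min\{12\rho^2GY\bar k,\ 2GYT\}\\
&\le(6+\sqrt{24})\rho GY\sqrt{\bar kT}\le11\rho GY\sqrt{\bar kT},
\end{align*}
where we used $\min\{a,b\}\le\sqrt{ab}$. Substituting the bound on $\rho$ finishes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}

In each part we construct a random pair of an adversary and a competitor, and bound the average regret.
Some realization of the pair then attains the bound.
Let $\mathbf e_s$ be the standard basis vectors, and let $\xi_t$ and $\sigma_{j,s}$ be independent uniform signs.

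\subsection{The First Statement}\label{sec:game}

The adversary reacts to the number of times each kernel has been selected.
Adversaries that react to such counts are also used, for a different purpose, in \cite{Bacchiocchi2026}.

Let $n_{t,j}$ be the number of rounds before $t$ in which $j$ was selected.
In the \emph{base game}, the examples are
\begin{equation}\label{eq:game}
y_t=\xi_t,\qquad\x_t^j=\xi_t\,\sigma_{j,s}\,\mathbf e_s\quad\text{with }s=n_{t,j}+1 .
\end{equation}
Fix positive integers $n\le T$ and $d\le4T$, and $\epsilon\in(0,1]$.
Draw $J$ uniformly from $[K]$, independently of everything else.
Let $\tau=\max\{t\le n:n_{t,J}<d\}$.
The \emph{stopped game} follows \eqref{eq:game} for $t\le\tau$ and uses $(\x_t,y_t)=(\mathbf 0,0)$ afterwards.
Whether $t\le\tau$ is determined before round $t$, so this is a valid adaptive adversary.
The competitor is
\[
f(\x)=\epsilon\sum_{s=1}^d\sigma_{J,s}\langle\mathbf e_s,\x^J\rangle,\qquad\Vert f\Vert^2=\epsilon^2d .
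\]
In the stopped game, $f(\x_t)=\epsilon y_t$ for all $t$.
So $L_T(f)\le(1-\epsilon)\tau$ for both losses.

To bound the learner's loss, condition on $J$, on the learner's random seed, and on all its observations before round $t$.
These determine $O_t$, the counts $n_{t,j}$ and the event $\{t\le\tau\}$.
The sign $\sigma_{j,s}$ affects the observations only at the $s$-th selection of $j$.
Hence $\xi_t$ and the signs $\sigma_{j,n_{t,j}+1}$, $j\in[K]$, are still independent and uniform.
On $\{t\le\tau\}$, the label $y_t$ is therefore uniform and independent of $\x_t$, and thus of $\hat y_t$.
For both losses, $\frac12\ell(a,1)+\frac12\ell(a,-1)\ge1$ for all $a\in\mathbb R$.
The learner's expected total loss is at least $\E[\tau]$, and so $\E[\Reg_T(f)]\ge\epsilon\,\E[\tau]$.

Run both games with the same signs and seed. They coincide up to round $\tau$.
So $\tau=n$ exactly when $n_{n,J}<d$ in the base game.
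The base game is independent of $J$ and has $\sum_jn_{n,j}\le N(n-1)$.
With $k=K/N$, Markov's inequality gives $\mathbb P[\tau<n]\le(n-1)/(kd)$. Consequently,
\begin{equation}\label{eq:lowerkey}
n-1\le\frac{kd}2\quad\Longrightarrow\quad\E[\Reg_T(f)]\ge\frac{\epsilon n}2 .
\end{equation}

\emph{Case $L\le U^2k$.}
Take $\epsilon=1$, $d=\lfloor U^2\rfloor$ and $n=\lceil kd/2\rceil$. Both $d$ and $n$ are at most $T$.
Then $\Vert f\Vert\le U$ and $L_T(f)=0$. By \eqref{eq:lowerkey}, the expected regret is at least
\[
\frac{kd}4\ge\frac{U^2k}8\ge\frac{U\sqrt{kL}+U^2k}{16}.
\]

\emph{Case $L>U^2k$.}
Take $n=\lfloor L\rfloor\ge L/2$, $d=\lceil2n/k\rceil$ and $\epsilon=U/\sqrt d$.
Since $2n/k>U^2\ge1$, we have $U^2\le d\le4n/k\le4T$.
So $\epsilon\le1$, $\Vert f\Vert=U$ and $L_T(f)\le L$.
By \eqref{eq:lowerkey}, the expected regret is at least
\[
\frac{U\sqrt{kn}}4\ge\frac{U\sqrt{kL}}6\ge\frac{U\sqrt{kL}+U^2k}{12}.
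\]

\subsection{The Second Statement}

We reduce from the $K$-armed bandit problem.
We may assume that the learner always selects exactly one index $I_t$.
Let $\beta=CU^2/4$, and take a table $b\in\{0,1\}^{n\times K}$ independent of the signs.
For $t\le n$, set $y_t=\xi_t$ and $\x_t^j=(1-b_{t,j})\xi_t\mathbf e_1$. For $t>n$, use $(\mathbf 0,0)$.
The hypothesis $f_j(\x)=U\langle\mathbf e_1,\x^j\rangle$ has norm $U$ and total loss $\beta\sum_tb_{t,j}$.
If $b_{t,I_t}=1$, the learner has no information on $y_t$, and its conditional expected loss is at least $\beta$.
Its observations can be simulated from $b_{t,I_t}$ and $\xi_t$.
Treating the signs as internal randomness, the sequence $(I_t)$ is thus a bandit algorithm for the losses $b$.

\emph{Case $L\ge\beta K$.}
We use Theorem~5.1 of \cite{Auer2002}, whose construction is binary.
For $n\ge K\ge2$, it gives a distribution of $b$ under which every bandit algorithm has
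$\E[\sum_tb_{t,I_t}-\min_j\sum_tb_{t,j}]\ge\sqrt{Kn}/20$.
Take $n=\lfloor L/\beta\rfloor$ and let $f$ be the best $f_j$.
Then $L_T(f)\le L$, and the expected regret is at least
$\beta\sqrt{Kn}/20\ge\sqrt{\beta KL}/30$.

\emph{Case $L<\beta K$.}
Take $n=K$, $b_{t,j}=\mathbb I_{j\ne J}$ with $J$ uniform on $[K]$, and $f=f_J$. Then $L_T(f)=0$.
The first $t$ selections all miss $J$ with probability at least $1-t/K$.
The expected regret is therefore at least $\beta(K-1)/2\ge\beta K/4$.

In both cases the expected regret is at least $(\sqrt{\beta KL}+\beta K)/60$.
Substituting $\beta=CU^2/4$ proves the claim. \qed

\section{Proof of Theorem \ref{thm:pareto}}

We modify the games of Appendix~\ref{sec:game}.
Blocks $j\ge2$ still follow \eqref{eq:game}.
The first block is $\x_t^1=b_t\xi_t\mathbf e_1$, where the $b_t\in\{0,1\}$ are independent fair bits.
The index $J$ is now uniform on $\{2,\ldots,K\}$.
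Consider a round of the base game, or a round $t\le\tau$ of the stopped game.
By the same conditioning as before, the learner's conditional expected loss is at least $1$ if $I_t\ne1$, and at least $\frac12$ if $I_t=1$.

In the base game, the unit-norm hypothesis $\x\mapsto\langle\mathbf e_1,\x^1\rangle$ has expected total loss $T/2$.
The assumed guarantee, averaged over the signs and bits, gives
\[
\E\big[\,\vert\{t\le T:I_t\ne1\}\vert\,\big]\le2R .
\]
Take $n=T$, $\epsilon=1$ and $d=\lceil4R/(K-1)\rceil\le4T$.
The base game is independent of $J$, so Markov's inequality gives
$\mathbb P[\tau<T]\le2R/((K-1)d)\le\frac12$.
In the stopped game, the competitor has $\Vert f\Vert^2=d$ and $L_T(f)=0$.
The learner's expected total loss is at least $\E[\tau]/2\ge T/4$.
Fixing a suitable realization of $J$, the signs and the bits finishes the proof. \qed

\section{Proof of Theorem \ref{thm:rf}}

Let $\hat f=\frac1D\sum_j\alpha(\omega_{i,j})\phi_i(\cdot,\omega_{i,j})$.
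Its norm in the RKHS of $\hat\kappa_i$ is at most $U$, and both $f$ and $\hat f$ take values in $[-U,U]$.
Put $X_t=\hat f(\x_t)-f(\x_t)$, $\ell_t=\ell(f(\x_t),y_t)$ and $\hat\ell_t=\ell(\hat f(\x_t),y_t)$.
The value $\hat f(\x_t)$ is an average of $D$ independent variables in $[-U,U]$ with mean $f(\x_t)$.
So $\E[X_t]=0$ and $\E[X_t^2]\le U^2/D$, and Hoeffding's lemma gives $\E[e^{sX_t}]\le e^{s^2U^2/(2D)}$ for all real $s$.
We claim that $\E[L_T(\hat f)]\le L_T(f)+\mathcal E$ in each case.

(a) By Assumption~\ref{ass:smooth}, $\sqrt{\ell(\cdot,y)}$ is $(\sqrt C/2)$-Lipschitz on $[-U,U]$.
Thus $\hat\ell_t\le\ell_t+\sqrt{C\ell_t}\,\vert X_t\vert+CX_t^2/4$.
We take expectations and use $\sum_t\sqrt{\ell_t}\le\sqrt{TL_T(f)}$.

(b) Gr\"onwall's inequality gives
$\hat\ell_t\le\ell_te^{C_0\vert X_t\vert}\le\ell_t(1+C_0\vert X_t\vert e^{C_0\vert X_t\vert})$.
By the Cauchy--Schwarz inequality and $D\ge C_0^2U^2$,
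\[
\E\big[\vert X_t\vert e^{C_0\vert X_t\vert}\big]\le\frac U{\sqrt D}\sqrt{2e^{2C_0^2U^2/D}}\le\frac{4U}{\sqrt D}.
\]

(c) We have $\hat\ell_t\le\ell_t+\ell'(f(\x_t),y_t)X_t+HX_t^2/2$, and the linear term has mean zero.

This proves the claim.
We now apply \eqref{eq:main} to $\hat f$, conditionally on the features and with $\Gamma=AK$.
Averaging over the features and using Jensen's inequality gives
\[
\E[\Reg_T(f)]\le\mathcal E+26\sqrt{AK(L_T(f)+\mathcal E)}+676AK .
\]
The theorem follows from $26\sqrt{AK\mathcal E}\le\mathcal E+169AK$. \qed

\end{document}
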